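\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PPAD}{\textsf{PPAD}}
\newcommand{\PPA}{\textsf{PPA}}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\df}{def}

\title{Consensus Division in an Arbitrary Ratio:\\ The Optimal Number of Intervals, and Membership in PPAD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ atomless probability measures on $[0,1]$ and a ratio $\alpha$, consensus division asks for a union of few intervals that has measure exactly $\alpha$ under each of them. In 1985, Stromquist and Woodall determined the worst-case number of intervals for all irrational ratios, and left many rational ratios open. We settle this problem: for $\alpha=\ell/k$ in lowest terms, the answer is exactly $\lfloor((k-1)n+\ell)/k\rfloor$. We also show that finding a consensus division with $2n$ cuts is in \PPAD. Thus consensus halving, which is \PPA-complete with $n$ cuts, is not \PPA-hard with $2n$ cuts unless $\PPA=\PPAD$. Finally, we show that $2n-1$ cuts suffice to divide a cake proportionally among $n$ agents with unequal entitlements, which is within one of the known lower bound.
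\end{abstract}

\section{Introduction}

Many allocation tasks call for a part of a resource on whose value all parties agree. Examples include setting aside a share of an estate, selecting a stretch of land with a prescribed fraction of several deposits, and sampling an ordered population so that every group is represented proportionally. Such a part always exists when the resource is divisible, but it is only useful if it is not too fragmented.

In this work, we study how much fragmentation is unavoidable on a line. Formally, we are given atomless probability measures $\mu_1,\dots,\mu_n$ on $[0,1]$ and a ratio $\alpha\in(0,1)$. A \emph{consensus set} is a set $S$ with $\mu_i(S)=\alpha$ for all $i$. Let $I(n,\alpha)$ be the least number such that every instance has a consensus set that is a union of at most $I(n,\alpha)$ intervals. Define $C(n,\alpha)$ in the same way for measures and arcs on a circle.

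The ratio $1/2$ is well understood. Here $n$ cuts suffice \citep{HR65}, and finding them is \PPA-complete \citep{FG18}. The problem stays \PPA-hard with $n+n^{1-\delta}$ cuts, for any constant $\delta>0$ \citep{FHSZ23}.

General ratios were first studied by \citet{SW85}. They proved that $I(n,\alpha)\le n$ and, for $n\ge2$, that $C(n,\alpha)\le n-1$. They showed that these bounds are optimal for all irrational and many rational $\alpha$, and left the optimum for many other rational ratios as an open problem. \citet{GL23} returned to this problem. For $\alpha=\ell/k$ in lowest terms, they showed that $2n(k-1)/k-O(1)$ cuts may be needed. They obtained a nearly matching upper bound only for a subset of the rationals. They also showed that the search problem with $2n$ cuts is in \PPA, which leaves open whether it is \PPA-complete.

\subsection{Our contributions}

We determine $I(n,\alpha)$ for every rational $\alpha$, and we place the search problem with $2n$ cuts in \PPAD. Table~\ref{tab} compares our results with the best earlier ones that we know.

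\begin{table}[ht]
\centering
\caption{Summary of results. Here $\alpha=\ell/k$ is in lowest terms. In the first two rows, the earlier bound is the one that holds for all ratios; better bounds were known for special ratios.}
\label{tab}
\smallskip
\small
\begin{tabular}{llll}
\toprule
\bf Problem & \bf Earlier & \bf This work & \bf Optimal?\\
\midrule
Intervals on $[0,1]$ & $n$ & $\lfloor((k-1)n+\ell)/k\rfloor$ (Thm.~\ref{main}) & yes\\
Arcs on the circle & $n-1$ & $\lfloor((k-1)n+1)/k\rfloor$ (Thm.~\ref{main}) & if $k\nmid n-1$\\
Finding $2n$ cuts & \PPA & \PPAD\ (Thm.~\ref{ppad}) & open\\
Cuts, unequal entitlements & $3n-4$ & $2n-1$ (Thm.~\ref{entitle}) & within one\\
\bottomrule
\end{tabular}
\end{table}

A related rounding problem arises in the study of \emph{relax-and-round} under fairness constraints by \citet{ETNV24}. They identify the obstacle to rounding: the constraints can encode perfect matchings on long alternating paths. One edge determines a whole path, so an evenly spread fractional point is far from every integral solution. Consensus division is a similar rounding problem on a single alternating cycle. The constant function $\alpha$ is the spread point, the two perfect matchings are the empty set and the whole line, and each unit by which a matching falls short of perfect buys one interval (Lemma~\ref{encode}). We therefore measure the obstacle by one number, the deficiency, and ask how small a rounding scheme can keep it. The topological arguments that answer this do not appear in their work.

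First, for $\alpha=\ell/k$, we round by removing one prime factor $p$ of the denominator at a time. We lay the fractional solution end to end along a line, as in the sampling scheme of \citet{HR62} that \citet{ETNV24} use to meet their lower bounds, and split the line among $p$ owners. The difficulty is that one owner may receive too many copies of the same point. We repair this by a rule that is symmetric in the owners and creates no additional intervals, so it can be applied inside the topological argument. The resulting bound is exactly optimal on $[0,1]$ (Theorem~\ref{main}).

Second, for arbitrary $\alpha$, we round in one step, by a fixed point of an explicit piecewise-linear map. This uses Brouwer's theorem where earlier proofs use the Borsuk--Ulam theorem, and it gives membership in \PPAD\ (Theorem~\ref{ppad}). The same follows for necklace splitting with any number of thieves and twice the optimal number of cuts (Corollary~\ref{necklace}).

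Finally, a deterministic analogue of swap rounding gives the bound $2n-1$ for unequal entitlements (Theorem~\ref{entitle}).

\subsection{Additional related work}

\citet{Alon87} showed that $(k-1)n$ cuts split $n$ measures into $k$ equal shares. Taking the least fragmented share gives our upper bound when $\ell=1$. We use the configuration space of his proof, in the form given by \citet{Mat03}. The idea of splitting repeatedly and keeping the cheapest part is due to \citet{SW85}. For computation, \citet{AG21} gave polynomial-time algorithms that use a logarithmic factor more cuts than necessary.

Splitting problems have been related to matchings before. \citet{GRSZ14} and \citet{HST26} use splitting theorems to round fractional matchings. \citet{Aha17} apply the Borsuk--Ulam theorem to fair independent sets in paths and cycles, and \citet{Hav21} proves that finding such sets is \PPA-complete. Our dimension count in Section~\ref{sec:general} is in the spirit of the topological treatment of matroid intersection by \citet{AB06}.

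For proportional division with unequal entitlements, \citet{Seg19} showed that $2n-2$ cuts may be necessary and that $O(n\log n)$ suffice. \citet{CNS20} improved the upper bound to $3n-4$.

\section{Preliminaries}

All measures are atomless, so endpoints of intervals do not matter, and we take all step functions to be right-continuous. We write $\T=\R/\Z$ and $[n]=\{1,\dots,n\}$.

\paragraph{The alternating cycle.}
Divide $[0,1)$ into $N\ge 2$ consecutive \emph{cells}, indexed modulo $N$. Let \emph{gap} $t$ be the boundary between cells $t$ and $t+1$. Cells and gaps are the two sides of a bipartite cycle. A vector $z\in[0,1]^N$ puts weight $z_t$ on the edge from cell $t$ to gap $t$, and weight $1-z_t$ on the edge from cell $t$ to gap $t-1$. The fractional perfect matchings are exactly the constant vectors.

Gap $t$ is \emph{covered} if it lies on an edge of weight $1$, that is, if $z_t=1$ or $z_{t+1}=0$. The \emph{deficiency} $\df(z)$ is the number of uncovered gaps. Thus the largest matching among the edges of weight $1$ has size $N-\df(z)$. Let $S(z)$ consist of the leftmost $z_t$-fraction of each cell $t$.

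\begin{lemma}\label{encode}
The set $S(z)$ is determined by at most $2\df(z)$ cuts.
\end{lemma}
\begin{proof}
View the indicator of $S(z)$ as a function on $\T$. It never jumps up inside a cell. It jumps up at gap $t$ exactly when $z_t<1$ and $z_{t+1}>0$. It has equally many jumps up and down.
\end{proof}

\paragraph{Profiles.}
A \emph{profile} is a step function $y:\T\to\Z_{\ge0}$. Let $\up(y)$ be the total size of its upward jumps, which is half of its total variation. If $y$ is the indicator of a nonempty proper subset, then $\up(y)$ is the number of its arcs. If $y\le k$ is constant on cells, then $\up(y)/k$ is the total amount by which the weighted degrees of the gaps fall short of $1$ under $z=y/k$. So $\up$ is a scaled fractional deficiency. We set $\cost(y)=\max\{\up(y),1\}$.

\paragraph{Equivariant maps.}
Let $E_{p,d}$ be the join of $d+1$ copies of $\Z_p$. Its points describe a division of an interval into $d+1$ consecutive pieces, possibly empty, with an \emph{owner} in $\Z_p$ for every nonempty piece. Let $U_p=\{v\in\R^{\Z_p}:\sum_r v_r=0\}$. The group $\Z_p$ acts on both spaces by cyclic shifts. The following is a standard case of Dold's theorem; see \citet[Chapter 6]{Mat03}.

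\begin{fact}\label{dold}
If $p$ is prime and $d=(p-1)n$, then every continuous $\Z_p$-equivariant map $E_{p,d}\to U_p^{\,n}$ has a zero.
\end{fact}

\paragraph{Search problems.}
In computational statements, $\alpha$ is rational and each measure has a piecewise-constant density with rational breakpoints and values. All numbers are given in binary. We use two facts about the class $\PPAD\subseteq\PPA$.

\begin{fact}[\citealp{EY10}]\label{fixp}
Consider a self-map of a box, given by a circuit with rational constants and gates for addition, $\max$, $\min$ and multiplication by rational constants. Computing an exact rational fixed point of it is in \PPAD.
\end{fact}

\begin{fact}[\citealp{BJ12}]\label{turing}
\PPAD\ is closed under polynomial-time Turing reductions.
\end{fact}

\section{Rational case}\label{sec:rational}

In this section, we prove our main result.

\begin{theorem}\label{main}
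Let $n\ge1$ and let $\alpha=\ell/k\in(0,1)$ be in lowest terms. Then
\[
I(n,\alpha)=\left\lfloor\frac{(k-1)n+\ell}{k}\right\rfloor
\qquad\text{and}\qquad
\left\lfloor\frac{(k-1)n}{k}\right\rfloor\le C(n,\alpha)\le\left\lfloor\frac{(k-1)n+1}{k}\right\rfloor .
\]
\end{theorem}

For $n=2$, the theorem says that one interval always suffices exactly when $\ell=1$, which is the universal chord theorem of \citet{Levy34}. As another example, any three measures agree on a set of value $2/5$ made of two intervals, while the value $3/5$ may need three. Cutting the circle open shows that $2n(k-1)/k+O(1)$ cuts always suffice, so the lower bound of \citet{GL23} is tight up to an additive constant for every rational ratio.

\subsection{Resolving overlaps}

We need to move excess copies of a point from one owner to another, without creating jumps and without breaking the cyclic symmetry. Linear probing does this. Its independence of the insertion order is classical \citep{Pet57}, and so is the last step of the proof below \citep{CT80}.

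\begin{lemma}\label{park}
Let $p\ge2$ and $K\ge1$ be integers, and let $D=\{c\in\Z_{\ge0}^{\Z_p}:\sum_r c_r\le pK\}$. There is a map $\pi:D\to\{0,\dots,K\}^{\Z_p}$ that $(i)$ preserves the sum of the coordinates, $(ii)$ commutes with cyclic shifts, and $(iii)$ satisfies $\|\pi(c)-\pi(c')\|_1\le\|c-c'\|_1$.
\end{lemma}
\begin{proof}
Take bins of capacity $K$ indexed by $\Z_p$, and $c_r$ tokens addressed to bin $r$. Insert the tokens one at a time. A token addressed to $r$ enters the first bin among $r,r+1,r+2,\dots$ that is not full. Let $\pi(c)$ be the final vector of loads.

To see that the order does not matter, we check that two consecutive insertions commute. Let $a$ and $b$ be the bins that the two tokens would enter if inserted first. If $a\ne b$, or if $a=b$ has two free places, then they enter these bins in either order. Otherwise, in either order, one token fills $a$ and the other enters the next bin after $a$ that is not full.

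Properties $(i)$ and $(ii)$ are now immediate. If $c\le c'$, inserting the tokens of $c$ first shows that $\pi(c)\le\pi(c')$. By $(i)$, property $(iii)$ then holds with equality. For general $c,c'$, let $e$ be their coordinatewise minimum. Then
\[
\|\pi(c)-\pi(c')\|_1\le\|\pi(c)-\pi(e)\|_1+\|\pi(c')-\pi(e)\|_1=\|c-e\|_1+\|c'-e\|_1=\|c-c'\|_1.\qedhere
\]
\end{proof}

\subsection{Rounding one prime at a time}

\begin{lemma}\label{split}
Let $\mu_1,\dots,\mu_n$ be measures on $\T$, let $p$ be prime, and let $y\le pK$ be a profile, where $K\ge1$ is an integer. There is a profile $y'\le\min\{y,K\}$ such that
\[
\int y'\,d\mu_i=\frac1p\int y\,d\mu_i\quad\text{for all }i\in[n],
\qquad\text{and}\qquad
\cost(y')-n\le\frac{\cost(y)-n}{p}.
\]
\end{lemma}
\begin{proof}
If $y\equiv0$, take $y'=y$. Otherwise let $s=\cost(y)$ and $d=(p-1)n$.

We first choose intervals $J_1,\dots,J_s\subset\R$ such that every $t\in\T$ has exactly $y(t)$ preimages in their disjoint union. If $y$ is constant, take $J_1=[0,y)$. If not, let $m=\min y$. The sets $\{y\ge j\}$ with $j>m$ consist of $\up(y)$ arcs in total. Lift each arc to an interval, and lengthen one of these intervals by $m$. Now lay $J_1,\dots,J_s$ end to end, forming one long interval $L$.

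A point $x\in E_{p,d}$ divides $L$ among the owners. For $t\in\T$, let $c_r(t)$ be the number of preimages of $t$ owned by $r$. Then $\sum_r c_r(t)=y(t)\le pK$, so we may define
\[
y_r(t)=\pi(c(t))_r\qquad(r\in\Z_p),
\]
with $\pi$ from Lemma~\ref{park}. Each $y_r$ is a profile with $y_r\le K$, and $\sum_r y_r=y$.

Next we count jumps. The $d$ cuts and the $s-1$ junctions split $L$ into at most $s+d$ segments, each lying in one $J_j$ and having one owner. The function on $\T$ that counts preimages in one segment has total variation at most $2$. Hence the total variations of the $c_r$ sum to at most $2(s+d)$. Applying Lemma~\ref{park}$(iii)$ to the left and right limits of $c$ at each jump shows that the same holds for the $y_r$. So, for every $x$,
\begin{equation}\label{count}
\sum_{r\in\Z_p}\up(y_r)\le s+d.
\end{equation}

It remains to choose $x$. Define $F:E_{p,d}\to U_p^{\,n}$ by
\[
F_{i,r}(x)=\int y_r\,d\mu_i-\frac1p\int y\,d\mu_i .
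\]
This map is equivariant by Lemma~\ref{park}$(ii)$. It is also continuous. Indeed, as $x'\to x$, the owners under $x'$ and $x$ differ only in shrinking neighborhoods of finitely many points, the $y_r$ are bounded, and the measures are atomless. By Fact~\ref{dold}, there is an $x$ with $F(x)=0$.

For this $x$, let $y'$ be a profile $y_r$ with the smallest $\up(y_r)$. By \eqref{count}, $\up(y')\le(s+d)/p$. Since $(s+d)/p\ge1$, we get $\cost(y')\le(s+d)/p=n+(s-n)/p$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{main}]
Let $y^0\le k$ be a profile with $\int y^0\,d\mu_i=\ell$ for all $i$. Apply Lemma~\ref{split} once for each prime factor of $k$, counted with multiplicity. We obtain a profile $y\le\min\{y^0,1\}$ with $\int y\,d\mu_i=\ell/k$ for all $i$. It is the indicator of a consensus set, whose number of arcs is
\[
\cost(y)\le n+\frac{\cost(y^0)-n}{k}=\frac{(k-1)n+\cost(y^0)}{k}.
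\]
For the circle, take $y^0\equiv\ell$, which has cost $1$. For the line, identify $[0,1)$ with one half of $\T$, and take $y^0=\ell$ on this half and $y^0=0$ elsewhere. Then $\cost(y^0)=\ell$, and the arcs of $y$ are intervals of $[0,1)$.
\end{proof}

\subsection{Hardness of rounding}

The lower bounds come from a construction that is essentially that of \citet{SW85}. The following lemma completes the proof of Theorem~\ref{main}.

\begin{lemma}\label{lower}
If $\alpha=\ell/k$ is in lowest terms, then $I(n,\alpha)\ge\lfloor((k-1)n+\ell)/k\rfloor$ and $C(n,\alpha)\ge\lfloor(k-1)n/k\rfloor$.
\end{lemma}
\begin{proof}[Proof sketch]
We alternate blocks, which carry $n-1$ of the measures, with spacers, which carry the last one. A consensus set must meet many blocks, but it can contain only few spacers with which to join them. See Appendix~\ref{app:rational}.
\end{proof}

\section{General case}\label{sec:general}

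In this section, the ratio is part of the input and we allow $2n$ cuts. By Theorem~\ref{main}, this number cannot be lowered by more than a constant.

\begin{theorem}\label{ppad}
Given $n$ measures and a ratio $\alpha$, finding an exact consensus set with at most $2n$ cuts is in \PPAD.
\end{theorem}

In particular, the \PPA-hardness of consensus halving does not extend to $2n$ cuts, unless $\PPA=\PPAD$. We derive Theorem~\ref{ppad} from the following rounding statement for the alternating cycle.

\begin{theorem}\label{round}
Let $A\in\Z^{n\times N}$ with $N>n\ge1$, and let $\alpha\in(0,1)$ be rational. There is a vector $z\in[0,1]^N$ with $Az=\alpha A\one$ and $\df(z)\le n$, and finding one is in \PPAD.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{ppad}]
Choose $N>n$ cells on which all densities are constant. Let $A_{it}$ be the $\mu_i$-measure of cell $t$, multiplied by a common denominator. For $z$ as in Theorem~\ref{round}, $S(z)$ is a consensus set. It uses at most $2n$ cuts by Lemma~\ref{encode}.
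\end{proof}

\subsection{Rounding by a fixed point}

We put prices on covered gaps, while forcing at least $n+1$ prices to be zero. Together with multipliers for the $n$ equations, the prices then span too few dimensions to balance a generic force. That force pushes the solution to the boundary of a box, where it must have small deficiency.

Let $k$ be the denominator of $\alpha$, and set
\[
W=\max\{1,\max_{i,t}|A_{it}|\},\qquad H=(N+1)!\,W^{N+1},\qquad
\epsilon=\frac1{32k^2H^2},\qquad \xi=(\epsilon,\epsilon^2,\dots,\epsilon^N).
\]
All of these have polynomial bit length. For $w\in Q=[-1,2]^N$, define
\begin{align*}
z_t&=\min\{1,\max\{0,w_t\}\}, & \lambda&=A(z-\alpha\one),\\
q_t&=\max\{0,\;w_t-1,\;-w_{t+1}\}, & \tau&=\text{the $(n+1)$-st smallest of }q_1,\dots,q_N,\\
\rho_t&=\max\{0,\;q_t-\tau\}, & \Phi_t(w)&=(A^{\top}\lambda)_t+\rho_t-\rho_{t-1}.
\end{align*}
If $q_t>0$, then gap $t$ is covered by $z$. At least $n+1$ of the prices $\rho_t$ are zero.

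\begin{lemma}\label{field}
For every $w\in Q$, we have $(i)$ $\langle\Phi(w),z-\alpha\one\rangle\ge\|\lambda\|_2^2$, and $(ii)$ $\Phi(w)\ne\xi$.
\end{lemma}
\begin{proof}
Summation by parts around the cycle gives
\[
\langle\Phi(w),z-\alpha\one\rangle=\|\lambda\|_2^2+\sum_t\rho_t(z_t-z_{t+1}).
\]
If $\rho_t>0$, then $q_t>0$, so $z_t=1$ or $z_{t+1}=0$. In both cases $z_t\ge z_{t+1}$. This proves $(i)$.

The vector $\Phi(w)$ lies in the span of the $n$ rows of $A$ and the vectors $e_t-e_{t+1}$ with $\rho_t>0$. These are at most $n+(N-n-1)=N-1$ integer vectors, with entries of absolute value at most $W$. By Cramer's rule, they are all orthogonal to some nonzero $h\in\Z^N$ with $\|h\|_\infty\le H$. If $j$ is the first index with $h_j\ne0$, then
\[
|\langle h,\xi\rangle|\ge\epsilon^j\Bigl(1-\frac{H\epsilon}{1-\epsilon}\Bigr)>0 .
\]
This proves $(ii)$.
\end{proof}

Define $\Gamma:Q\to Q$ by $\Gamma_t(w)=\min\{2,\max\{-1,\;w_t+\xi_t-\Phi_t(w)\}\}$.

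\begin{lemma}\label{fixed}
If $\Gamma(w)=w$, then $\df(z)\le n$ and $\|A(z-\alpha\one)\|_\infty\le1/(4kH)$.
\end{lemma}
\begin{proof}
Let $\nu=\xi-\Phi(w)$. As $w$ is fixed, $\nu_t>0$ implies $w_t=2$, and $\nu_t<0$ implies $w_t=-1$. In these cases $z_t-\alpha\ge1/k$ and $z_t-\alpha\le-1/k$, respectively. So $\langle\nu,z-\alpha\one\rangle\ge\|\nu\|_1/k$. Adding Lemma~\ref{field}$(i)$, we get
\[
\|\lambda\|_2^2+\frac{\|\nu\|_1}{k}\le\langle\xi,z-\alpha\one\rangle\le\|\xi\|_1\le2\epsilon .
\]
Hence $\|\lambda\|_\infty\le\sqrt{2\epsilon}=1/(4kH)$, which is the second claim, and $\|\nu\|_1\le2k\epsilon$.

Next, $\rho_t-\rho_{t-1}=\xi_t-\nu_t-(A^\top\lambda)_t$, and some price is zero. Using $NnW\le H$, we obtain
\[
\max_t\rho_t\le\|\xi\|_1+\|\nu\|_1+\|A^\top\lambda\|_1\le2\epsilon+2k\epsilon+\frac{NnW}{4kH}<1 .
\]
By Lemma~\ref{field}$(ii)$, $\nu\ne0$. So some coordinate of $w$ equals $2$ or $-1$, and therefore $q_t=1$ for some $t$. For this $t$ we have $1-\tau\le\rho_t<1$, so $\tau>0$. By the definition of $\tau$, at most $n$ of the $q_t$ are zero. Thus at most $n$ gaps are uncovered.
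\end{proof}

\begin{proof}[Proof of Theorem~\ref{round}]
A sorting network computes $\tau$ using $\max$ and $\min$ gates. So $\Gamma$ has a polynomial-size circuit as in Fact~\ref{fixp}, and it has a fixed point $w$ by Brouwer's theorem. It remains to turn the corresponding $z$ into an exact solution in polynomial time.

Consider the linear program that minimizes $\delta$ over $z'\in[0,1]^N$, subject to $\|A(z'-\alpha\one)\|_\infty\le\delta$ and to $z'_t=z_t$ whenever $z_t\in\{0,1\}$. An optimal vertex solves a nonsingular system of $N+1$ equations. Its coefficients are integers of absolute value at most $W$, and its right-hand sides lie in $\frac1k\Z$. By Cramer's rule, the optimum is either $0$ or at least $1/(kH)$. By Lemma~\ref{fixed}, it is $0$. Every gap covered by $z$ is also covered by the optimal $z'$, so $\df(z')\le n$.
\end{proof}

\subsection{Necklace case}

In necklace splitting, a string of beads in $n$ colors must be cut between beads and shared among $k$ thieves, so that all thieves receive equally many beads of each color. The number of beads of each color is a positive multiple of $k$.

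\begin{corollary}\label{necklace}
Necklace splitting with at most $2(k-1)n$ cuts is in \PPAD, even when $k$ is part of the input.
\end{corollary}
\begin{proof}[Proof sketch]
We serve one thief at a time using Theorem~\ref{round}. Fractional beads can be made integral without uncovering any gap. See Appendix~\ref{app:general}.
\end{proof}

\section{Unequal entitlements case}\label{sec:entitle}

In this section, each measure belongs to an agent, and each agent is entitled to a given fraction of the cake according to that measure.

\begin{theorem}\label{entitle}
Let $\mu_1,\dots,\mu_n$ be atomless probability measures on $[0,1]$, and let $\alpha_1,\dots,\alpha_n\ge0$ sum to $1$. There is a partition $X_1,\dots,X_n$ of $[0,1]$ with at most $2n-1$ cuts such that $\mu_i(X_i)=\alpha_i$ for all $i$.
\end{theorem}
\begin{proof}[Proof sketch]
The fractional solution is a convex combination of the allocations that give everything to one agent. As in swap rounding \citep{CVZ10}, we merge its terms in pairs. We perform all merges of a round together, with one application of Fact~\ref{dold}. A round turns a total of $T$ cuts into at most $T/2+n$, so the total stays below $2n$. See Appendix~\ref{app:entitle}.
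\end{proof}

\section{Future directions}

The number of intervals on the line is now known for every ratio, but three questions remain. \emph{Can a consensus set with $2n$, or even $O(n)$, cuts be found in polynomial time?} We prove no hardness result to match Theorem~\ref{ppad}. On the circle, Theorem~\ref{main} leaves two consecutive values for $C(n,\ell/k)$ when $k$ divides $n-1$. Finally, Theorem~\ref{entitle} does not decide whether unequal entitlements need $2n-2$ or $2n-1$ cuts in the worst case.

\begin{thebibliography}{99}
\small
\bibitem[Aharoni and Berger(2006)]{AB06} R.~Aharoni and E.~Berger. The intersection of a matroid and a simplicial complex. \emph{Trans. Amer. Math. Soc.}, 358, 2006.
\bibitem[Aharoni et~al.(2017)]{Aha17} R.~Aharoni, N.~Alon, E.~Berger, M.~Chudnovsky, D.~Kotlar, M.~Loebl, and R.~Ziv. Fair representation by independent sets. In \emph{A Journey Through Discrete Mathematics}, 2017. arXiv:1611.03196.
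\bibitem[Alon(1987)]{Alon87} N.~Alon. Splitting necklaces. \emph{Adv. Math.}, 63, 1987.
\bibitem[Alon and Graur(2021)]{AG21} N.~Alon and A.~Graur. Efficient splitting of necklaces. In \emph{ICALP}, 2021.
\bibitem[Buss and Johnson(2012)]{BJ12} S.~Buss and A.~Johnson. Propositional proofs and reductions between NP search problems. \emph{Ann. Pure Appl. Logic}, 163, 2012.
\bibitem[Chekuri et~al.(2010)]{CVZ10} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In \emph{FOCS}, 2010.
\bibitem[Crandall and Tartar(1980)]{CT80} M.~Crandall and L.~Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.}, 78, 1980.
\bibitem[Crew et~al.(2020)]{CNS20} L.~Crew, B.~Narayanan, and S.~Spirkl. Disproportionate division. \emph{Bull. London Math. Soc.}, 52, 2020.
\bibitem[El~Halabi et~al.(2024)]{ETNV24} M.~El~Halabi, J.~Tarnawski, A.~Norouzi-Fard, and T.-D. Vuong. Fairness in submodular maximization over a matroid constraint. In \emph{AISTATS}, 2024. arXiv:2312.14299.
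\bibitem[Etessami and Yannakakis(2010)]{EY10} K.~Etessami and M.~Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM J. Comput.}, 39, 2010.
\bibitem[Filos-Ratsikas and Goldberg(2018)]{FG18} A.~Filos-Ratsikas and P.~Goldberg. Consensus halving is PPA-complete. In \emph{STOC}, 2018.
\bibitem[Filos-Ratsikas et~al.(2023)]{FHSZ23} A.~Filos-Ratsikas, A.~Hollender, K.~Sotiraki, and M.~Zampetakis. Consensus-halving: Does it ever get easier? \emph{SIAM J. Comput.}, 52, 2023.
\bibitem[Goldberg and Li(2023)]{GL23} P.~Goldberg and J.~Li. Consensus division in an arbitrary ratio. In \emph{ITCS}, 2023.
\bibitem[Grandoni et~al.(2014)]{GRSZ14} F.~Grandoni, R.~Ravi, M.~Singh, and R.~Zenklusen. New approaches to multi-objective optimization. \emph{Math. Program.}, 146, 2014.
\bibitem[Hartley and Rao(1962)]{HR62} H.~O. Hartley and J.~N.~K. Rao. Sampling with unequal probabilities and without replacement. \emph{Ann. Math. Statist.}, 33, 1962.
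\bibitem[Haviv(2021)]{Hav21} I.~Haviv. The complexity of finding fair independent sets in cycles. In \emph{ITCS}, 2021.
\bibitem[Hobby and Rice(1965)]{HR65} C.~Hobby and J.~Rice. A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.}, 16, 1965.
\bibitem[Hogan et~al.(2026)]{HST26} E.~Hogan, A.~Scott, and D.~Tsarev. Colour-balanced subgraphs. arXiv:2604.09449, 2026.
\bibitem[L\'evy(1934)]{Levy34} P.~L\'evy. Sur une g\'en\'eralisation du th\'eor\`eme de Rolle. \emph{C. R. Acad. Sci. Paris}, 198, 1934.
\bibitem[Matou\v{s}ek(2003)]{Mat03} J.~Matou\v{s}ek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
\bibitem[Peterson(1957)]{Pet57} W.~W. Peterson. Addressing for random-access storage. \emph{IBM J. Res. Develop.}, 1, 1957.
\bibitem[Segal-Halevi(2019)]{Seg19} E.~Segal-Halevi. Cake-cutting with different entitlements: How many cuts are needed? \emph{J. Math. Anal. Appl.}, 480, 2019.
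\bibitem[Stromquist and Woodall(1985)]{SW85} W.~Stromquist and D.~R. Woodall. Sets on which several measures agree. \emph{J. Math. Anal. Appl.}, 108, 1985.
\end{thebibliography}

\appendix
\section{Missing proofs}

\subsection{Proofs of Section~\ref{sec:rational}}\label{app:rational}

\begin{proof}[Proof of Lemma~\ref{lower}]
For $n=1$, both bounds are at most $1$ and hold trivially. Let $n\ge2$. Choose $M\ge2$ with $M\ell\equiv1\pmod k$, and let $B=(n-1)M$. Divide $[0,1]$ into $2B-1$ equal intervals, alternately called \emph{blocks} and \emph{spacers}, starting with a block. For each $i<n$, let $\mu_i$ be uniform on its own set of $M$ blocks. Let $\mu_n$ be uniform on the $B-1$ spacers.

Let $S$ be a consensus set made of $m$ disjoint intervals. For each $i<n$, it meets at least $\lceil\alpha M\rceil=\alpha M+(k-1)/k$ blocks of $\mu_i$. It contains at most $\alpha(B-1)$ whole spacers. An interval that meets $j$ blocks contains at least $j-1$ whole spacers. Therefore
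\[
m\ge\alpha B+\frac{(n-1)(k-1)}{k}-\alpha(B-1)=\frac{(n-1)(k-1)+\ell}{k}.
\]
Since $m$ is an integer and $\lceil a/k\rceil=\lfloor(a+k-1)/k\rfloor$ for integers $a$, the bound on $I(n,\alpha)$ follows.

On the circle, use $B$ blocks and $B$ spacers. The same count gives $m\ge(n-1)(k-1)/k$, and hence $m\ge\lfloor(k-1)n/k\rfloor$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:general}}\label{app:general}

\begin{proof}[Proof of Corollary~\ref{necklace}]
Assume $k\ge2$, and take the beads as cells, so that $N\ge2n>n$. Let $A_{it}=1$ if bead $t$ has color $i$, and $A_{it}=0$ otherwise. Apply Theorem~\ref{round} with $\alpha=1/k$.

The entries of $Az$ are integers. So a color with one fractional bead has at least two. Move weight between two such beads until one of them becomes integral, and repeat. This preserves $Az$ and never changes an integral coordinate, so $\df(z)$ does not increase. We obtain an integral $z$, and give $S(z)$ to the first thief. By Lemma~\ref{encode}, this takes at most $2n$ cuts.

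Now join the remaining pieces in order, and continue with $k-1$ thieves. Each cut of the shorter necklace needs at most one new cut of the original one. In total we make at most $2(k-1)n$ cuts and $k-1$ calls to a problem in \PPAD. The claim follows from Fact~\ref{turing}.
\end{proof}

\subsection{Proofs of Section~\ref{sec:entitle}}\label{app:entitle}

\begin{proof}[Proof of Theorem~\ref{entitle}]
An \emph{allocation} is a step function $a:[0,1)\to[n]$. Its cuts are its jumps, and its \emph{value} is the vector $(\mu_i(a^{-1}(i)))_{i\in[n]}$. For a list of allocations, we add up the values and the numbers of cuts. We claim that a list of $2K$ allocations with value $v$ and $T$ cuts can be replaced by a list of $K$ allocations with value $v/2$ and at most $T/2+n$ cuts.

Group the list into pairs $(a_j,b_j)$ for $j\in[K]$, and lay $K$ copies of $[0,1)$ end to end. A point of $E_{2,n}$ gives a sign function on this line with at most $n$ sign changes. Let $\sigma_j$ be its restriction to copy $j$. The $n$ quantities
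\[
G_i=\sum_{j=1}^K\int\sigma_j(t)\,\bigl(\one[a_j(t)=i]-\one[b_j(t)=i]\bigr)\,d\mu_i(t)
\]
are continuous on $E_{2,n}$, and they change sign when all signs are flipped. By Fact~\ref{dold} with $p=2$, we can make all of them zero.

Let $a_j^+$ equal $a_j$ where $\sigma_j=1$ and $b_j$ elsewhere, and let $a_j^-$ make the opposite choice. The values of the lists $(a_j^+)_j$ and $(a_j^-)_j$ have sum $v$ and difference $G=0$. So both equal $v/2$. At a point where $\sigma_j$ does not change, $a_j^+$ and $a_j^-$ together have as many jumps as $a_j$ and $b_j$. At a sign change they have at most two. Hence the two lists have at most $T+2n$ cuts in total, and the cheaper list proves the claim.

Suppose first that $2^r\alpha_i$ is an integer for all $i$, for some $r$. Start with $2^r\alpha_i$ copies of the constant allocation $i$, for each $i$. This list has no cuts, and each application of the claim preserves the inequality $T<2n$. After $r$ applications we have a single allocation, with value $(\alpha_1,\dots,\alpha_n)$ and at most $2n-1$ cuts.

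Finally, an allocation with at most $2n-1$ cuts is described by one of finitely many sequences of owners and by a vector of cut positions in a compact simplex. Its value is continuous in the cut positions. So the set of attainable values is closed. It contains all dyadic entitlement vectors, and therefore all entitlement vectors.
\end{proof}

\end{document}
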